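# A Short Proof of the Pointwise Second-Order Maximum Principle for the Mayer Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the second-order maximum principle of Frankowska and Hoehener. It concerns strong local minimizers of the Mayer problem with a constrained initial point, a free final point and no state constraints. The control sets are closed and depend measurably on time, the dynamics are twice continuously differentiable in the state, and the cost admits a superjet at the optimal endpoints. The proof combines one increment formula with a needle variation that runs through finitely many controls and then through the same controls in reverse order. This symmetry gives the maximality condition on the whole convex hull, with no relaxation and no second-order variational equation. The same formula gives the second-order sensitivity relations for a terminal cost and, when the dynamics are twice differentiable jointly in state and control, the Jacobson type condition.

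**Key words:** Optimal control; Second-order maximum principle; Singular control; Needle variations; Jacobson condition; Sensitivity relations.

**AMS subject classification:** 49K15.

## 1 Introduction

We study the problem of minimizing $\varphi(x(0),x(1))$ subject to

$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e. in }[0,1],\qquad x(0)\in K_0 .$$

By the maximum principle [9], an optimal pair $(\bar x,\bar u)$ has an adjoint arc $\bar p$ such that, for almost every $t$, the point $\bar u(t)$ maximizes $\langle \bar p(t),f(t,\bar x(t),\cdot)\rangle$ over $U(t)$. The set $\bar U(t)$ of maximizers may be large, and second-order conditions are then needed to discriminate among its elements.

Pointwise conditions involving a matrix adjoint $W$ go back to Jacobson [5] and to Gabasov and Kirillova [4]. Lou [7] obtained one for measurable controls, with an integral cost, a fixed initial point and a constant control set. Frankowska and Hoehener [2, Thm. 3.1] treated the problem above under the assumptions recalled in Section 2. They proved a second-order transversality condition and showed that, for almost every $t$,

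$$\langle M^T\bar p(t)+W(t)v,\,v\rangle\le 0 \tag{1.1}$$

for every $(v,M)$ in the *convex hull* of the increments $(\Delta f,\Delta f_x)$ produced by replacing $\bar u(t)$ with elements of $\bar U(t)$. The expression in (1.1) is in general an indefinite quadratic form, so the passage to the convex hull is not automatic.

The proof in [2] is the only one we know of the full statement. It starts from a theorem on second-order variations of differential inclusions [3] and checks that suitable first- and second-order linearizations fall within its scope. It then derives an integral inequality and localizes it in time. Finally, it applies the result to an enlarged problem, by means of the relaxation theorem, to reach the convex hull. The argument of [7] also passes through relaxed controls, two variational equations and an integral inequality.

Our aim is to prove the same theorem without these stages. Two observations suffice.

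First, let $z=x-\bar x$ be the deviation of an actual trajectory, and differentiate $\langle\bar p,z\rangle+\frac12\langle Wz,z\rangle$ in time. The result is

$$\langle\bar p,\Delta f\rangle+\langle \Delta f_x^T\bar p+W\Delta f,\,z\rangle$$

plus a remainder. For a needle of length $\varepsilon$, the remainder integrates to $o(\varepsilon^2)$. Since $\langle\bar p,\Delta f\rangle=0$ on $\bar U(t)$, only the leading term of $z$ on the needle is needed.

Second, let the needle use maximizing controls in the order $u_1,\dots,u_N,u_N,\dots,u_1$. The remaining term is then an iterated integral of two functions symmetric about the midpoint of the needle. Such an integral equals half the product of their integrals, and this product is the left-hand side of (1.1) at a convex combination.

The ingredients have a history. Increment formulas with a matrix adjoint, tested on needles, are the method of Gabasov and Kirillova [4]; see [11] for a later use and [8] for a recent approach through increment formulas. Differentiating an auxiliary function along trajectories is Krotov's device [6]. Packets of needles come from [9], and the symmetric ordering is borrowed from Strang's splitting [10]. The contribution here is to combine them into a direct proof at the generality of [2]. Beyond calculus and Gronwall's lemma, we use only dominated convergence, Lebesgue points and the Castaing representation. Even the first-order conditions are obtained along the way.

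The other pointwise theorems of [2], namely the Jacobson type condition and the two sensitivity relations, follow from the same formula, and we include their proofs. We do not reprove the necessary conditions in integral form of [2].

Section 2 fixes the notation and the hypotheses. The results are stated in Sections 3 and 4, and Section 5 contains the increment formula. The proof of the main theorem consists of Sections 5 and 6.1. Sections 6.2 and 7 treat the additional results.

## 2 Problem statement and notations

### 2.1 Preliminaries

We write $B$ for the open unit ball and $\mathbf S(n)$ for the symmetric $n\times n$ matrices. For $x\in K\subset\mathbb R^n$, the first- and second-order adjacent sets are

$$T^\flat_K(x)=\{y\mid \operatorname{dist}_K(x+\varepsilon y)=o(\varepsilon)\},\qquad T^{\flat(2)}_K(x,y)=\{w\mid \operatorname{dist}_K(x+\varepsilon y+\varepsilon^2w)=o(\varepsilon^2)\},$$

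where $\varepsilon\to0+$. The normal cone $N^\flat_K(x)$ is the negative polar of $T_K^\flat(x)$. Following [2], for $q\in N^\flat_K(x)$ we write $Q\in N_K^{\flat(2)}(x;q)$ when

$$\langle q,w\rangle+\tfrac12\langle Qy,y\rangle\le0\qquad\forall\,y\in T^\flat_K(x)\cap\{q\}^\perp,\quad\forall\, w\in T_K^{\flat(2)}(x,y).$$

Only the symmetric part of $Q$ matters here, and a nonsymmetric matrix is identified with its symmetric part in this inclusion.

A pair $(q,Q)$ with $Q$ symmetric is a *superjet* of a function $\psi$ at $x$, written $(q,Q)\in J^{2,+}\psi(x)$, if

$$\psi(x+z)\le\psi(x)+\langle q,z\rangle+\tfrac12\langle Qz,z\rangle+o(|z|^2).$$

The reverse inequality defines the set $J^{2,-}\psi(x)$ of *subjets*.

We need one standard fact on set-valued maps [1, Thm. 8.1.4]. Let $G$ be defined on a Lebesgue measurable subset of $[0,1]$, with nonempty closed values in $\mathbb R^d$. The following are equivalent:

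- $G$ is measurable;
- the graph of $G$ is Lebesgue $\otimes$ Borel measurable;
- $G$ has a *Castaing representation*, that is, a sequence of measurable selections whose values at each $t$ are dense in $G(t)$.

### 2.2 Problem statement and assumptions

Let $f:[0,1]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $U:[0,1]\rightsquigarrow\mathbb R^m$, $K_0\subset\mathbb R^n$ and $\varphi:\mathbb R^n\times\mathbb R^n\to\mathbb R$. A *control* is a measurable $u$ with $u(t)\in U(t)$ a.e. A *process* is a pair $(x,u)$ in which $u$ is a control and $x$ is an absolutely continuous solution of $\dot x=f(t,x,u(t))$. The Mayer problem is

$$\text{minimize }\varphi(x(0),x(1))\ \text{ over processes on }[0,1]\text{ with }x(0)\in K_0. \tag{P}$$

A process $(\bar x,\bar u)$ with $\bar x(0)\in K_0$ is a *strong local minimizer* if it is optimal among the processes of (P) with $\|x-\bar x\|_\infty$ sufficiently small.

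For a reference process $(\bar x,\bar u)$ we make the following hypotheses.

**(A1)**

(a) $f$ is measurable in $t$ and continuous in $u$. For some $a_1>0$, $|f(t,x,u)|\le a_1(1+|x|)$ whenever $u\in U(t)$. For each $R>0$ there is an integrable $k_R$ such that $f(t,\cdot,u)$ is $k_R(t)$-Lipschitz on $RB$ for a.e. $t$ and all $u\in U(t)$.

(b) There are $\rho,a_2>0$ and an integrable $l$ with the following properties for a.e. $t$. For each $u\in U(t)$, the map $f(t,\cdot,u)$ is $C^2$ on $\bar x(t)+\rho B$, and $f_x(t,\cdot,u)$ is $l(t)$-Lipschitz there. The map $f_x(t,\bar x(t),\cdot)$ is continuous on $U(t)$ and bounded there by $a_2$.

(c) $U$ is measurable, with nonempty closed values.

(d) $\varphi$ is differentiable.

These are the assumptions (A1) of [2], except that we do not require $f(t,x,U(t))$ to be closed. We discard the null set of times at which (a) or (b) fails or $\bar u(t)\notin U(t)$.

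The symbol $[t]$ denotes evaluation along the reference process. For $u\in U(t)$ we put

$$\Delta f[t,u]=f(t,\bar x(t),u)-f[t],\qquad \Delta f_x[t,u]=f_x(t,\bar x(t),u)-f_x[t].$$

Both maps are bounded and continuous in $u$. They are also jointly measurable on the graph of $U$. Indeed, $(t,u)\mapsto f(t,\xi(t),u)$ is jointly measurable when $\xi$ is a simple function. On the graph of $U$ this extends to every measurable $\xi$ by continuity in $x$, and derivatives are limits of difference quotients. Likewise $f_x[\cdot]$ and $f_{xx}[\cdot]$ are measurable, and by (b) they are integrable.

## 3 Second-order necessary optimality conditions

### 3.1 General case

Let $\mathcal H(t,x,p,u)=\langle p,f(t,x,u)\rangle$, and let $\bar p$ solve

$$-\dot{\bar p}=f_x[t]^T\bar p,\qquad \bar p(1)=-\nabla_{x_2}\varphi(\bar x(0),\bar x(1)). \tag{3.1}$$

For $\mathcal H$ and its derivatives, $[t]$ stands for $(t,\bar x(t),\bar p(t),\bar u(t))$. Let $\bar U(t)$ be the set of maximizers of $\mathcal H(t,\bar x(t),\bar p(t),\cdot)$ on $U(t)$. The first-order conditions read

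$$q:=\bar p(0)-\nabla_{x_1}\varphi(\bar x(0),\bar x(1))\in N^\flat_{K_0}(\bar x(0)),\qquad \bar u(t)\in\bar U(t)\ \text{ a.e.} \tag{3.2}$$

Define

$$\bar D(t)=\operatorname{co}\{(\Delta f[t,u],\Delta f_x[t,u])\mid u\in\bar U(t)\},$$

and let $Y$ solve $\dot Y=f_x[t]Y$, $Y(0)=\mathrm{Id}$. The second-order adjoint equation is

$$\dot W=-f_x[t]^TW-Wf_x[t]-\mathcal H_{xx}[t]. \tag{3.3}$$

By uniqueness, a solution that is symmetric at one time is symmetric at all times.

**Theorem 3.1** ([2, Thm. 3.1]). *Let $(\bar x,\bar u)$ be a strong local minimizer of (P) satisfying (A1), and let $\bar p$ solve (3.1). Suppose that*

$$\Psi=\begin{pmatrix}\Psi_1&\Psi_0\\ \Psi_0^T&\Psi_2\end{pmatrix}\in\mathbf S(2n),\qquad \big(\nabla\varphi(\bar x(0),\bar x(1)),\Psi\big)\in J^{2,+}\varphi(\bar x(0),\bar x(1)),$$

*and let $W$ solve (3.3) with $W(1)=-\Psi_2$. Then (3.2) holds, and*

$$W(0)-\Psi_1-2\Psi_0Y(1)\in N^{\flat(2)}_{K_0}(\bar x(0);q), \tag{3.4}$$

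$$\max_{(v,M)\in\bar D(t)}\langle M^T\bar p(t)+W(t)v,\,v\rangle=0\qquad\text{for a.e. }t\in[0,1]. \tag{3.5}$$

### 3.2 Case of dynamics differentiable in the control

We denote by $\mathcal H_{ux}[t]$ the $n\times m$ matrix $\partial_u\nabla_x\mathcal H[t]$.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose also that $f(t,\cdot,\cdot)$ is twice differentiable at $(\bar x(t),\bar u(t))$ for a.e. $t$. Then, for a.e. $t$,*

$$\big\langle(\mathcal H_{ux}[t]+W(t)f_u[t])w,\ f_u[t]w\big\rangle\le0 \tag{3.6}$$

*for every $w\in T^\flat_{U(t)}(\bar u(t))$ that satisfies one of the following conditions:*

(i) *$\mathcal H_u[t]w=0$ and $\mathcal H_u[t]\nu+\frac12\langle\mathcal H_{uu}[t]w,w\rangle=0$ for some $\nu\in T^{\flat(2)}_{U(t)}(\bar u(t),w)$;*

(ii) *$\mathcal H_u[t]=0$ and $\langle\mathcal H_{uu}[t]w,w\rangle=0$.*

If $\varphi$ is twice differentiable, one may take $\Psi=\varphi''(\bar x(0),\bar x(1))$. Theorems 3.1 and 3.2 then give [2, Thm. 3.6], without the bounds and Lipschitz conditions (A2)(b), (c) imposed there.

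## 4 Second-order sensitivity relations

Suppose now that $\varphi$ depends only on the final point. The value function is

$$V(t,\xi)=\inf\{\varphi(x(1))\mid (x,u)\text{ is a process on }[t,1],\ x(t)=\xi\}.$$

Its jets are taken with respect to $\xi$.

**Theorem 4.1.** *Let $(\bar x,\bar u)$ be a process on $[t_0,1]$ that satisfies (A1) on this interval and $V(t_0,\bar x(t_0))=\varphi(\bar x(1))$. Let $\bar p$ solve (3.1), let $W$ be any symmetric solution of (3.3), and let $t_0\le s\le t\le1$.*

(a) *If $(-\bar p(t),-W(t))\in J^{2,+}V(t,\bar x(t))$, then $(-\bar p(s),-W(s))\in J^{2,+}V(s,\bar x(s))$.*

(b) *If $(-\bar p(s),-W(s))\in J^{2,-}V(s,\bar x(s))$, then $(-\bar p(t),-W(t))\in J^{2,-}V(t,\bar x(t))$.*

Since $V(1,\cdot)=\varphi$, part (a) with $t=1$ is [2, Thm. 4.1]. Part (b) with $s=t_0$ is [2, Thm. 4.2].

## 5 An increment formula

Assume (A1), let $\bar p$ solve (3.1), and let $W$ be a symmetric solution of (3.3). Define

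$$S(t,z)=\langle\bar p(t),z\rangle+\tfrac12\langle W(t)z,z\rangle,\qquad g[t,u]=\Delta f_x[t,u]^T\bar p(t)+W(t)\Delta f[t,u].$$

By the growth condition, all trajectories that come within distance $1$ of $\bar x$ at some time stay in one ball $RB$. Put $\kappa=k_R$. For such a process $(x,u)$, the deviation $z=x-\bar x$ satisfies

$$|\dot z-\Delta f[t,u(t)]|\le\kappa(t)|z|,\qquad \|z\|_\infty\le e^{\|\kappa\|_1}\Big(|z(s)|+\int|\Delta f[t,u(t)]|\,dt\Big) \tag{5.1}$$

for every $s$ in its interval of definition. The second inequality follows from the first by Gronwall's lemma.

From now on $\varepsilon$ runs through a sequence tending to $0+$, and we usually omit it as an index.

**Lemma 5.1.** *Let $(x,u)=(x_\varepsilon,u_\varepsilon)$ be processes on $[t_1,t_2]$ with $\|z\|_\infty=O(\sigma)$, where $\sigma=\sigma_\varepsilon\to0+$. Suppose that, for a.e. $t$, $u_\varepsilon(t)=\bar u(t)$ for all small $\varepsilon$. Then*

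$$S(t_2,z(t_2))-S(t_1,z(t_1))=\int_{t_1}^{t_2}\Big(\langle\bar p,\Delta f[t,u]\rangle+\langle g[t,u],z\rangle\Big)dt+o(\sigma^2). \tag{5.2}$$

*Proof.* Let $r=f(t,\bar x+z,u)-f(t,\bar x,u)-f_x(t,\bar x,u)z$. For small $\varepsilon$,

$$\dot z-f_x[t]z=\Delta f+\Delta f_x\,z+r,\qquad |r|\le\tfrac12l(t)|z|^2. \tag{5.3}$$

Equations (3.1), (3.3) and (5.3) give

$$\frac d{dt}S(t,z(t))=\langle\bar p+Wz,\ \dot z-f_x[t]z\rangle-\tfrac12\langle\mathcal H_{xx}[t]z,z\rangle=\langle\bar p,\Delta f\rangle+\langle g,z\rangle+\mathcal R,$$

where

$$\mathcal R=\langle\bar p,r\rangle-\tfrac12\langle\mathcal H_{xx}[t]z,z\rangle+\langle Wz,\ \Delta f_x\,z+r\rangle .$$

By (A1)(b), $|\mathcal R|\le C(1+l(t))\sigma^2$ with $C$ independent of $t$ and $\varepsilon$.

For a.e. fixed $t$ and all small $\varepsilon$ we have $u(t)=\bar u(t)$. Then $\Delta f_x=0$, and Taylor's formula gives $\langle\bar p,r\rangle=\frac12\langle\mathcal H_{xx}[t]z,z\rangle+o(|z|^2)$. Hence $\mathcal R/\sigma^2\to0$ a.e., and dominated convergence yields (5.2). $\square$

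## 6 Proofs of the second-order optimality conditions

### 6.1 Proof of Theorem 3.1

Consider processes on $[0,1]$ as in Lemma 5.1, with $x(0)\in K_0$. Local optimality, the superjet inequality and the terminal values of $\bar p$ and $W$ give

$$0\le\langle\nabla_{x_1}\varphi(\bar x(0),\bar x(1)),z(0)\rangle+\tfrac12\langle\Psi_1z(0),z(0)\rangle+\langle\Psi_0z(1),z(0)\rangle-S(1,z(1))+o(\sigma^2).$$

Substituting (5.2), we obtain

$$\langle q,z(0)\rangle+\tfrac12\big\langle(W(0)-\Psi_1)z(0)-2\Psi_0z(1),\,z(0)\big\rangle+\int_0^1\Big(\langle\bar p,\Delta f[t,u]\rangle+\langle g[t,u],z\rangle\Big)dt\le o(\sigma^2). \tag{6.1}$$

All the assertions follow from (6.1) with $\sigma=\varepsilon$.

**Step 1: moving the initial point.** Let $y\in T^\flat_{K_0}(\bar x(0))$. Take $u=\bar u$ and $x(0)\in K_0$ with $z(0)=\varepsilon y+o(\varepsilon)$. Then $\|z\|_\infty=O(\varepsilon)$ by (5.1), and the integral in (6.1) vanishes. Dividing by $\varepsilon$ gives $\langle q,y\rangle\le0$, which is the first half of (3.2).

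If $\langle q,y\rangle=0$ and $w\in T^{\flat(2)}_{K_0}(\bar x(0),y)$, choose instead $x(0)\in K_0$ with $z(0)=\varepsilon y+\varepsilon^2w+o(\varepsilon^2)$. By (5.3), $z(1)=\varepsilon Y(1)y+O(\varepsilon^2)$. Dividing (6.1) by $\varepsilon^2$ gives

$$\langle q,w\rangle+\tfrac12\langle(W(0)-\Psi_1-2\Psi_0Y(1))y,y\rangle\le0,$$

which is (3.4).

**Step 2: needles.** Put $\gamma[t,u]=(\Delta f[t,u],g[t,u])$, and let $u_1,u_2,\dots$ be controls. Almost every $\tau\in(0,1)$ is a Lebesgue point of all the bounded functions $t\mapsto\gamma[t,u_j(t)]$. Fix such a $\tau$ and a step function $j:[0,1]\to\mathbb N$. Take $x(0)=\bar x(0)$ and

$$u(\tau+\varepsilon s)=u_{j(s)}(\tau+\varepsilon s)\quad(0\le s\le1),\qquad u=\bar u\ \text{ outside }[\tau,\tau+\varepsilon].$$

Set

$$(a(s),b(s))=\gamma[\tau,u_{j(s)}(\tau)],\qquad A(s)=\int_0^sa(\theta)\,d\theta .$$

The function $j$ takes finitely many values, so by the choice of $\tau$,

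$$\gamma[\tau+\varepsilon s,u(\tau+\varepsilon s)]\to(a(s),b(s))\quad\text{in }L^1(0,1).$$

By (5.1), $\|z\|_\infty=O(\varepsilon)$. Since $z(\tau)=0$ and $\int_\tau^{\tau+\varepsilon}\kappa\to0$, the first inequality in (5.1) shows that $z(\tau+\varepsilon s)/\varepsilon\to A(s)$ uniformly in $s$. Thus (6.1) becomes

$$\int_\tau^{\tau+\varepsilon}\langle\bar p,\Delta f[t,u]\rangle\,dt+\varepsilon^2\int_0^1\langle b(s),A(s)\rangle\,ds\le o(\varepsilon^2). \tag{6.2}$$

Apply this to a Castaing representation of $U$, with $j$ constant, and divide by $\varepsilon$. We get $\langle\bar p(\tau),\Delta f[\tau,u_j(\tau)]\rangle\le0$ for every $j$. By density and continuity, $\bar u(\tau)\in\bar U(\tau)$. This completes (3.2) and shows that, for a.e. $t$,

$$\bar U(t)=\{u\in U(t)\mid\langle\bar p(t),\Delta f[t,u]\rangle=0\}.$$

The right-hand side is nonempty and closed, and its graph is measurable. Hence $\bar U$ has a Castaing representation on a set of full measure.

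**Step 3: a symmetric needle.** Now let $(u_j)$ be this representation of $\bar U$, and take $\tau$ as in Step 2. The first integral in (6.2) vanishes, so

$$\int_0^1\langle b,A\rangle\,ds\le0$$

for every step function $j$.

Let $\lambda_1,\dots,\lambda_N\ge0$ have sum $1$. Let $j$ take the values $1,\dots,N,N,\dots,1$ on consecutive intervals of lengths $\frac{\lambda_1}2,\dots,\frac{\lambda_N}2,\frac{\lambda_N}2,\dots,\frac{\lambda_1}2$. Then $a(1-s)=a(s)$ and $b(1-s)=b(s)$ a.e., so that $A(s)+A(1-s)=A(1)$. Therefore

$$0\ge2\int_0^1\langle b,A\rangle\,ds=\int_0^1\langle b(s),A(s)+A(1-s)\rangle\,ds=\Big\langle\int_0^1b\,ds,\int_0^1a\,ds\Big\rangle .$$

The last expression equals $\langle M^T\bar p(\tau)+W(\tau)v,v\rangle$ for

$$(v,M)=\sum_{i=1}^N\lambda_i\big(\Delta f[\tau,u_i(\tau)],\ \Delta f_x[\tau,u_i(\tau)]\big).$$

The point $\tau$ was chosen independently of $N$ and of the weights, and these convex combinations are dense in $\bar D(\tau)$. So the inequality holds on all of $\bar D(\tau)$. Equality holds at $(0,0)$, which belongs to $\bar D(\tau)$ because $\bar u(\tau)\in\bar U(\tau)$. This proves (3.5) and the theorem. $\square$

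**Remark 6.1.** Write $(a_i,b_i)=\gamma[\tau,u_i(\tau)]$. A needle that uses $u_1,\dots,u_N$ only once, in this order, produces the cross terms $\langle b_i,a_j\rangle$ with $j<i$ and misses those with $j>i$. The reflected half supplies the missing terms with the correct weights. This is why no relaxation is needed.

### 6.2 Proof of Theorem 3.2

We use (6.1) again, with a needle whose amplitude also tends to zero. For an integer $k\ge1$, $c\in\mathbb R^{2n}$ and $u\in U(t)$, put

$$e_k(t,c,u)=|k\gamma[t,u]-c|+k^2|\langle\bar p(t),\Delta f[t,u]\rangle|,\qquad d_k(t,c)=\inf_{u\in U(t)}e_k(t,c,u),$$

and let $\Gamma(t)=\{c\mid\lim_kd_k(t,c)=0\}$.

**Step 1.** We show that, for a.e. $t$, $\langle b,a\rangle\le0$ for all $(a,b)\in\Gamma(t)$.

The infimum defining $d_k$ can be computed along a Castaing representation $(u_j)$ of $U$. Hence $d_k$ is measurable in $t$. It is also $1$-Lipschitz in $c$, and the choice $u=\bar u(t)$ shows that $0\le d_k(t,c)\le|c|$. The function $\limsup_kd_k$ has the same three properties. So $\Gamma(t)$ is closed and contains $0$, and the graph of $\Gamma$ is measurable.

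Take a Castaing representation of $\Gamma$, and replace each member by $0$ wherever its norm exceeds $N$, for $N=1,2,\dots$. This gives a countable dense family of bounded selections. It therefore suffices to prove $\langle b(\tau),a(\tau)\rangle\le0$ a.e. for one bounded measurable selection $c=(a,b)$ of $\Gamma$.

Let $\hat u_k(t)$ be the first $u_j(t)$ with $e_k(t,c(t),u_j(t))<d_k(t,c(t))+1/k$. Then $\hat u_k$ is a control. The functions $\eta_k(t)=e_k(t,c(t),\hat u_k(t))$ tend to $0$ boundedly, and hence in $L^1$.

Fix a Lebesgue point $\tau\in(0,1)$ of $c$. For each $\varepsilon$ choose $k$ with $\|\eta_k\|_1\le\varepsilon^3$, and set $\sigma=\varepsilon/k$. Take $x(0)=\bar x(0)$, $u=\hat u_k$ on $[\tau,\tau+\varepsilon]$, and $u=\bar u$ elsewhere. Then

$$k\gamma[\tau+\varepsilon s,u(\tau+\varepsilon s)]\to c(\tau)\ \text{ in }L^1(0,1),\qquad \int_0^1|\langle\bar p,\Delta f[t,u]\rangle|\,dt\le\frac{\varepsilon^3}{k^2}=\varepsilon\sigma^2 .$$

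By (5.1), $\|z\|_\infty=O(\sigma)$ and $z(\tau+\varepsilon s)/\sigma\to s\,a(\tau)$ uniformly in $s$. Dividing (6.1) by $\sigma^2$ and passing to the limit gives $\frac12\langle b(\tau),a(\tau)\rangle\le0$.

**Step 2.** Fix $t$ at which Step 1 applies and the differentiability assumption holds. Let $w$ be as in the theorem. Choose $w_k\to w$ with $\bar u(t)+w_k/k\in U(t)$, and in case (i) choose it so that $w_k=w+\nu/k+o(1/k)$. In both cases Taylor's formula gives

$$k^2\big\langle\bar p(t),\Delta f[t,\bar u(t)+w_k/k]\big\rangle=k\,\mathcal H_u[t]w_k+\tfrac12\langle\mathcal H_{uu}[t]w,w\rangle+o(1)\to0,$$

$$k\gamma[t,\bar u(t)+w_k/k]\to\big(f_u[t]w,\ (\mathcal H_{ux}[t]+W(t)f_u[t])w\big).$$

The last limit thus belongs to $\Gamma(t)$, and Step 1 gives (3.6). $\square$

## 7 Proof of the second-order sensitivity relations

As is usual for such relations (compare [12, Ch. 5]), we keep the optimal control and move the state. Put

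$$E(\theta,\zeta)=V(\theta,\bar x(\theta)+\zeta)-V(\theta,\bar x(\theta))+S(\theta,\zeta).$$

The superjet inclusion at time $\theta$ means that $E(\theta,\zeta)\le o(|\zeta|^2)$. The subjet inclusion means that $E(\theta,\zeta)\ge o(|\zeta|^2)$.

Let $x$ be a trajectory on $[s,t]$ driven by $\bar u$ and close to $\bar x$. By (5.1), the quantities $|z(s)|$, $|z(t)|$ and $\|z\|_\infty$ are comparable. The value function is nondecreasing along $x$ and constant along $\bar x$. Lemma 5.1, applied to any sequence of such trajectories converging to $\bar x$, gives $S(t,z(t))-S(s,z(s))=o(\|z\|_\infty^2)$. Consequently,

$$E(s,z(s))\le E(t,z(t))+o(\|z\|_\infty^2).$$

Prescribing $z(s)$ and solving forward proves Theorem 4.1(a). Prescribing $z(t)$ and solving backward proves Theorem 4.1(b). $\square$
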